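# Distributional Difference-in-Differences with Multiple Time Periods and an Unknown Outcome Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributional parallel trends and copula invariance identify the counterfactual outcome distribution of a treated cohort, provided that one knows the scale on which they hold. In this paper, I show that this knowledge is unnecessary. With two pre-treatment periods and a support condition, the counterfactual distribution is identified at every horizon when the assumptions hold for an unknown increasing transformation of the outcome. The formula is explicit, requires no rank condition, and remains valid when the transformation itself is not identified. I then replace the difference by an unknown, possibly time-varying, function of consecutive outcomes and give a necessary and sufficient condition for identification. These results extend the main theorem of Ciaccio (2024), and correct its formula beyond the first post-treatment period. An estimator is provided, together with a finite-sample error bound that does not depend on how well the scale is identified.

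## 1 Introduction

Evaluating a policy often requires knowing its effect on different parts of the outcome distribution. With non-experimental data, this means recovering the distribution of outcomes that treated units would have had without the policy. Difference-in-Differences (DiD) recovers its mean under a parallel trends (PT) assumption. A distributional version of PT only bounds its quantiles (Fan and Yu, 2012).

Point identification can be restored by restricting the copula between the change in the untreated outcome and its initial level. Callaway and Li (2019) take this copula to be stable over time, while Callaway, Li and Oka (2018) take it to be the same across groups. Ciaccio (2024) and Li and Lin (2024) carry the second approach to staggered adoption. All of these results require the researcher to choose a scale. Assumptions that hold in logarithms generally fail in levels, and economic theory rarely settles the choice.

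In this paper, I remove that requirement. Theorem 1 assumes that distributional PT and copula invariance hold for $h(Y)$, where $h$ is continuous, strictly increasing and otherwise unknown. It expresses the counterfactual distribution at every horizon through a formula in which $h$ does not appear.

The argument has two parts. First, one pre-treatment transition reveals how to shift any outcome, on the unknown scale, by any of the quantile gaps that initially separate the two groups. Second, the assumptions force all later quantile gaps to stay within the range of the initial ones. Every shift needed after treatment has therefore already been observed before it.

Theorem 2 drops the additive structure altogether. The two assumptions are imposed on an unknown function of consecutive outcomes, which may differ across periods. This model contains unknown time-varying scales, time-varying returns to unobserved skills, and unconfoundedness given the lagged outcome. I characterize exactly when it identifies the counterfactual distributions.

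The closest result is Theorem 1 of Ciaccio (2024), which takes $h$ to be the identity. That paper lists dependence on the scale, and constant returns to skills, among the limitations of its method. There is also a difference when the scale is known. Its assumptions concern one-period changes, whereas its formula and proof use long differences. Example 1 shows that the formula can fail under the stated assumptions. The correct formula follows by iterating Callaway, Li and Oka (2018). My unknown-scale result holds under both the one-period and the long-difference versions of the assumptions.

This paper relates to three further strands of literature. The first concerns functional form in DiD. Roth and Sant'Anna (2023) characterize when mean PT holds on every scale, and a recent preprint (arXiv:2612.25411) studies effects across the Box–Cox family. Athey and Imbens (2006) and Ghanem, Kédagni and Mourifié (2023) obtain scale invariance from assumptions that, for continuous outcomes, keep the quantile-quantile map between groups constant over time. Here that map may change. Thome et al. (2025) combine an unknown transformation with a parametric latent distribution. Ishimaru (2026) uses completeness and conditional independence across periods, neither of which is imposed here.

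The second strand identifies unknown transformations from variation in regressors (Abrevaya, 1999; Chiappori, Komunjer and Kristensen, 2015). I use no regressors and do not need the transformation to be identified.

The third concerns triangular models. Conditioning on a rank is the control variable idea of Imbens and Newey (2009). Iterating quantile-quantile maps to identify a nonseparable function is due to Torgovitsky (2015) and D'Haultfœuille and Février (2015). The sufficiency half of Theorem 2(i) adapts their argument, with the cohort as the instrument. What I add is necessity for the counterfactual distribution and a complete description of when that argument fails. Using not-yet-treated cohorts to relax PT was proposed by Callaway and Tsyawo (2023) for means in a linear factor model.

Section 2 presents the identification results and Section 3 the estimator. Section 4 discusses their scope, and Section 5 concludes. Proofs are in Appendix A.

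## 2 Identification

### 2.1 Setup

There are $T$ periods. Let $d_r=1$ for units first treated in period $r$, and $C=1$ for never-treated units. Write $P_r$ and $P_0$ for probabilities conditional on these events. The index $k$ refers to either a cohort or the never-treated group, $k=0$. The potential outcomes are $Y_t(r)$ and $Y_t(0)$, and the latter takes values in an open interval $\mathcal Y$.

**Assumption 1** (*Staggered Adoption and Random Sampling*). Treatment is irreversible and each group has positive probability. The data are i.i.d. draws of group membership and $(Y_1,\dots,Y_T)$, where $Y_t=Y_t(k)$ in group $k$.

**Assumption 2** (*Limited Anticipation*). For a known $\rho\ge0$, units in cohort $r$ have $Y_t=Y_t(0)$ for $t\le b_r:=r-\rho-1$, and $b_r\geq 1$.

Set $b_0=T$, and write $b=b_r$ when the cohort is fixed. For a distribution function $F$ and $p\in[0,1]$, let
$$F^{-1}(p)=\inf\{z: F(z)\ge p,\ F(z)>0\}.$$
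This is the usual quantile for $p>0$ and the lower end of the support for $p=0$.

Let $F_{k,t}$ be the distribution function of $Y_t(0)$ in group $k$. The rank of a unit in that group is $U_t=F_{k,t}(Y_t(0))$. The quantile-quantile map from the never-treated group to cohort $r$ is
$$\gamma_{r,t}=F_{r,t}^{-1}\circ F_{0,t}.$$

### 2.2 The cohort-time quantile treatment effect on the treated

The parameter of interest is
$$QTT_{r,t}(\tau)=F^{-1}_{Y_t\mid d_r=1}(\tau)-F_{r,t}^{-1}(\tau),\qquad t>b,\quad \tau\in(0,1).$$
Its first term is observed, so the problem is to recover $F_{r,t}$. I call an object *identified* if it has the same value in every model that satisfies the stated assumptions and generates the observed distribution.

### 2.3 Identifying assumptions

Let $V_t$ be a measure of the change in the untreated outcome between $t-1$ and $t$.

**Assumption 3** (*Distributional PT*). $V_t$ has the same distribution under $P_r$ and $P_0$.

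**Assumption 4** (*Copula Invariance*). The pair $(Y_{t-1}(0),V_t)$ admits a common copula under $P_r$ and $P_0$.

A *scale* is a continuous, strictly increasing function $h:\mathcal Y\to\mathbb R$. Assumptions 3 and 4 hold *on the scale $h$* if they hold for
$$V_t=h(Y_t(0))-h(Y_{t-1}(0)).$$
For $h(y)=y$, they are the unconditional versions of Assumptions 4 and 5 in Ciaccio (2024).

**Assumption 5** (*Continuity*). $F_{0,t}$ is continuous for $b\le t<T$.

The next assumption is needed only when the scale is unknown. For $k\in\{0,r\}$, define the observable conditional distribution
$$K_k(y\mid u)=P_k(Y_b\le y\mid U_{b-1}=u).$$

**Assumption 6** (*Pre-treatment Support*). We have $b\ge2$, and:

(a) In both groups, $Y_{b-1}$ has a continuous distribution function and its support is an interval.

(b) There is an open interval $I\subseteq\mathcal Y$ such that $P_0(Y_t\in I)=1$ for all $t\ge b$, and $K_0(\cdot\mid u)$ is strictly increasing on $I$ for almost every $u$.

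Assumptions 5 and 6 involve only observed outcomes. The interval $I$ may be bounded or unbounded, and the outcomes of the treated cohort need not lie in it.

### 2.4 Non-parametric identification on an unknown scale

For $y\in I$ and $z\in\mathcal Y$, define
$$H_y(z)=\int_0^1 \mathbf 1\{K_0(y\mid u)\le K_r(z\mid u)\}\,du. \tag{1}$$
This is the fraction of initial ranks at which $z$ stands at least as high in cohort $r$ as $y$ stands among the never-treated. It depends only on pre-treatment data. Its inverse $H_y^{-1}$ is defined as above, with the infimum taken over $z\in\mathcal Y$.

**Theorem 1.** *Suppose Assumptions 1, 2 and 5 hold, and Assumptions 3 and 4 hold on a scale $h$ for $t=b+1,\dots,T$.*

*(i) If $h$ is known, then $F_{r,b+1},\dots,F_{r,T}$ are identified recursively from the observed $F_{r,b}$ by*
$$F_{r,t}(y)=P_0\Big(h(Y_t)-h(Y_{t-1})+h\big(\gamma_{r,t-1}(Y_{t-1})\big)\le h(y)\Big). \tag{2}$$

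*(ii) Suppose also that Assumption 6 holds, and that Assumptions 3 and 4 hold on the scale $h$ for $t=b$. Then $F_{r,b+1},\dots,F_{r,T}$ are identified without knowledge of $h$, recursively by*
$$F_{r,t}(y)=P_0\Big(H_{Y_t}^{-1}\circ H_{Y_{t-1}}\circ\gamma_{r,t-1}(Y_{t-1})\le y\Big). \tag{3}$$

Part (ii) is the main result of the paper. To see why it holds, define the quantile gap
$$g_t(u)=h\big(F_{r,t}^{-1}(u)\big)-h\big(F_{0,t}^{-1}(u)\big),\qquad u\in(0,1).$$
Equation (2) adds $g_{t-1}(U_{t-1})$ to the transformed outcome of each never-treated unit. Adding amounts that lie in an interval moves every quantile by an amount in that interval. Hence no later gap leaves the closed range of $g_{b-1}$.

The proof also shows that $H_y(z)=G(h(z)-h(y))$, where $G$ is the distribution function of $g_{b-1}(U_{b-1})$. Thus $H$ measures differences on the unknown scale over exactly the range that is needed.

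Two extensions are immediate. First, suppose the assumptions hold for the change from $b-1$ to $b$ and for the long difference from $b$ to $t$. Applying the theorem to these three periods gives (3) with $t-1$ replaced by $b$.

Second, suppose the assumptions hold given covariates $X=x$, with a scale that may depend on $x$. Suppose also that the law of $X$ under $P_r$ is absolutely continuous with respect to its law under $P_0$. Then one applies (3) given $X=x$ and integrates over the covariates of cohort $r$.

The first example shows that the recursion matters even on a known scale.

**Example 1.** Let $T=3$, $r=2$ and $\rho=0$, and let $W$ be uniform on $(0,1)$. Treatment has no effect, and the outcome paths are
$$(W,\ 1-W,\ 2W)\ \text{ if } C=1,\qquad (3W,\ 1+W,\ 3-2W)\ \text{ if } d_2=1.$$
In both groups, the first change is uniform on $(-1,1)$ and the second is uniform on $(-1,2)$. Each change is a decreasing function of the lagged level, so the copulas agree. All levels are uniform as well, and the assumptions of Theorem 1 in Ciaccio (2024) hold.

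That theorem gives $F_{2,3}$ as the law of $Y_3-Y_1+\gamma_{2,1}(Y_1)=4W$. It therefore reports $QTT_{2,3}(\tau)=1-2\tau$ instead of zero. Equation (2) gives the law of $1+2W$, which is correct.

**Example 2.** Let $f$ be an unknown continuous, strictly increasing function, and let the $e_t$ be i.i.d. standard normal. Never-treated units have $Y_t(0)=f(\alpha_t+e_t)$. Cohort $r$ has $Y_t(0)=f(\alpha_t+\mu+s_t)$, where
$$s_1=\sigma_1e_1,\qquad s_t=(1-1/\sigma_{t-1})s_{t-1}+e_t,\qquad \sigma_t^2=1+(\sigma_{t-1}-1)^2.$$
Here $s_t\sim N(0,\sigma_t^2)$ and $s_t-s_{t-1}=e_t-s_{t-1}/\sigma_{t-1}$. Theorem 1(ii) therefore applies with $h=f^{-1}$ whenever $b\ge2$.

If $\sigma_1>1$, then $\sigma_t$ strictly decreases. Changes-in-changes holds it fixed at $\sigma_b$ and gives the wrong counterfactual.

If $\sigma_1=1$ and $\mu\neq0$, the assumptions also hold on the scale $h+\varepsilon\sin(2\pi h/\mu)$ for all small $\varepsilon$. The scale is then not identified, even up to an affine map, but (3) still holds.

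The support condition cannot simply be dropped. Let never-treated outcomes be independent over time, uniform on $(0,1)$ up to period $b$, and uniform on $(10,11)$ in period $b+1$. Let the pre-treatment path of cohort $r$ be distributed as the never-treated path plus one. For any $\kappa>0$, the scale with slope $1$ below $2$ and slope $1/\kappa$ above $2$ fits the data. It makes $F_{r,b+1}$ uniform on $(10+\kappa,11+\kappa)$.

The second pre-treatment period cannot be dropped either.

**Proposition 1.** *Let $\mathcal Y=\mathbb R$, $T=2$ and $b=1$. Suppose Assumptions 1–5 hold on an unknown scale, and $P_0(Y_2\le\cdot\mid Y_1)$ is almost surely strictly increasing on $\mathbb R$. Then $F_{r,2}$ is identified if and only if $F_{r,1}=F_{0,1}$.*

### 2.5 Non-parametric identification with an unknown measure of change

I now allow $V_t$ not to be a difference on any scale. Take $\mathcal Y=\mathbb R$, which is only a relabeling of outcomes. A *score* is a continuous function $\delta:\mathbb R^2\to\mathbb R$ such that $\delta_y:=\delta(y,\cdot)$ is an increasing bijection of $\mathbb R$ for every $y$.

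**Assumption 7** (*Unknown Score*). The periods $\{2,\dots,T\}$ are partitioned into known blocks. For each block $B$ there is an unknown score $\delta^B$ such that, for all cohorts and all $t\in B$, Assumptions 3 and 4 hold with $V_t=\delta^B(Y_{t-1}(0),Y_t(0))$.

A single block makes the score constant over time. One-period blocks let it vary freely. The latter case includes $h_t(y')-h_{t-1}(y)$ for unknown increasing bijections $h_t$.

It also includes models in which all groups share a transition distribution $Q_t(y'\mid y)$ that is jointly continuous and strictly increasing in $y'$. The score is then the standard normal quantile of $Q_t(y'\mid y)$, and the common copula is the independence copula. This is unconfoundedness given the lagged outcome.

**Assumption 8** (*Full Support*). Every $F_{k,1}$ is continuous and strictly increasing on $\mathbb R$. So is $P_0(Y_t\le\cdot\mid Y_{t-1}=y)$, for every $y$ and $t\ge2$.

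Under Assumptions 7 and 8, every $\gamma_{r,t}$ is an increasing bijection of $\mathbb R$, as shown in Appendix A. The maps attached to the untreated transitions observed in block $B$ are
$$\mathcal O_B=\{\gamma_{k,t-1}:\ k\text{ a cohort},\ t\in B,\ t\le b_k\}.$$
Let $\Phi_B$ be the set of continuous $\varphi:\mathbb R\to\mathbb R$ such that $\varphi\circ\gamma=\varphi$ for all $\gamma\in\mathcal O_B$.

Call $\mathcal O_B$ a *lattice family* if there are a continuous, nondecreasing, nonconstant $\lambda:\mathbb R\to\mathbb R$ and integers $n_\gamma$ such that
$$\lambda\circ\gamma=\lambda+n_\gamma\qquad\text{for all }\gamma\in\mathcal O_B.$$
In words, after one common monotone relabeling, all the observed maps are shifts by whole numbers.

**Theorem 2.** *Suppose Assumptions 1, 2, 7 and 8 hold. Fix a cohort $r$ and a period $t^*>b_r$, and let $B(t)$ be the block containing $t$.*

*(i) The distributions $F_{r,t}$, $b_r<t\le t^*$, are all identified if and only if*
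$$\varphi\circ\gamma_{r,t-1}=\varphi\qquad\text{for all }\varphi\in\Phi_{B(t)}\text{ and all }b_r<t\le t^*. \tag{4}$$

*(ii) $\Phi_B$ contains a nonconstant function if and only if $\mathcal O_B$ is a lattice family. In particular, (4) holds whenever none of the families $\mathcal O_{B(t)}$, $b_r<t\le t^*$, is a lattice family.*

Condition (4) can be checked one period at a time. If it holds up to $t-1$, then $\gamma_{r,t-1}$ is identified, so the condition for $t$ is a statement about the observed distribution.

The next two cases are the counterparts of the crossing and non-periodicity conditions of Torgovitsky (2015) and D'Haultfœuille and Février (2015).

**Corollary 1.** *$\mathcal O_B$ is not a lattice family in either of the following cases.*

*(a) For some $t\in B$ and two groups with $b_k,b_{k'}\ge t$, the set where $F_{k,t-1}=F_{k',t-1}$ is nonempty and at most countable.*

*(b) On a common scale onto $\mathbb R$, two maps in $\mathcal O_B$ are translations whose lengths have an irrational ratio.*

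With a time-invariant score, it is therefore enough that $F_{r,b-1}$ and $F_{0,b-1}$ cross once. With a freely varying score, a not-yet-treated cohort can supply the crossing.

**Example 3.** In group $k$, let
$$Y_t(0)=f_t\big(\alpha_t+\theta_t(\mu_k+\eta)+e_t\big).$$
The $f_t$ are unknown increasing bijections of $\mathbb R$, and the returns $\theta_t\ne0$ are unknown. The vector $(\eta,e_1,\dots,e_T)$ is nondegenerate Gaussian, with the same law in every group. Assumptions 7 and 8 hold with one-period blocks and scores
$$f_t^{-1}(y')-(\theta_t/\theta_{t-1})f_{t-1}^{-1}(y).$$
On the scale $f_{t-1}^{-1}$, the map $\gamma_{k,t-1}$ is translation by $\theta_{t-1}(\mu_k-\mu_0)$. The periods of a continuous function form a closed additive group, and the distance to a closed subgroup has exactly that subgroup as its periods. Hence (4) holds if and only if $\mu_r-\mu_0$ lies in the closed additive group generated by $\{\mu_k-\mu_0:b_k\ge t^*\}$.

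## 3 Estimation

Equation (3) suggests an estimator that never estimates $h$. Condition on the group sizes $n_0$ and $n_r$, let $n=\min(n_0,n_r)\ge3$, and set $M=\lceil(n/\log n)^{1/3}\rceil$.

1. In group $k\in\{0,r\}$, place a unit in bin $m\in\{1,\dots,M\}$ if the sample rank $R_i$ of $Y_{i,b-1}$ satisfies $(m-1)/M<R_i/n_k\le m/M$. Let $\hat K_{k,m}$ be the empirical distribution function (EDF) of $Y_b$ in that bin.
2. Set $\hat\psi_m=\hat K_{r,m}^{-1}\circ\hat K_{0,m}$. Let $\hat H_y$ be the EDF of the numbers $\hat\psi_1(y),\dots,\hat\psi_M(y)$.
3. Let $\hat F_{r,b}$ and $\hat F_{0,t}$ be the EDFs of the corresponding observed outcomes. For $t>b$, let $\hat F_{r,t}$ be the EDF, over never-treated units, of
$$\hat Y_{it}=\hat H_{Y_{it}}^{-1}\circ\hat H_{Y_{i,t-1}}\circ\hat F_{r,t-1}^{-1}\circ\hat F_{0,t-1}(Y_{i,t-1}).$$

Every step uses only the ordering of outcomes. Transforming the data by a strictly increasing function therefore transforms the estimated quantiles by the same function.

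**Proposition 2.** *Suppose the assumptions of Theorem 1(ii) hold. Suppose also that $g_{b-1}$ is $L$-Lipschitz, and that $\xi(u,w):=h(K_0^{-1}(w\mid u))$ is $L$-Lipschitz in each argument on $(0,1)^2$. Then, for all $t>b$,*
$$\mathbb E\int_0^1\Big|h\big(\hat F_{r,t}^{-1}(\tau)\big)-h\big(F_{r,t}^{-1}(\tau)\big)\Big|\,d\tau\ \le\ 48\,L\,(t-b)\Big(\frac{\log n}{n}\Big)^{1/3}.$$

The bound requires no variation in $g_{b-1}$. It covers constant and nearly constant gaps, where the scale is unidentified or weakly identified. If $h^{-1}$ is Lipschitz, the same rate holds in the original units of the outcome.

## 4 Discussion

When the scale is known, Theorem 1(i) needs neither compact supports nor continuous treated outcomes. Not knowing the scale costs one more pre-treatment period and the support conditions in Assumption 6. Theorem 1(ii) also requires the scale to be constant over time. Theorem 2 removes that restriction at the cost of full support and condition (4). Both theorems use panel data.

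The estimation theory is less complete than the identification theory. The rate in Proposition 2 is slower than the $\sqrt n$ rate that Callaway, Li and Oka (2018) obtain on a known scale, and I do not claim that it is optimal. I do not provide confidence bands, simulation evidence, or an estimator for the model of Theorem 2.

## 5 Conclusion

Distributional PT and copula invariance can be used without choosing a scale for the outcome. One pre-treatment transition reveals all the shifts needed to construct the counterfactual distribution at any later date. When the measure of change is itself unknown, identification is decided by the quantile-quantile maps between groups, and it can fail only if the observed maps form a lattice family.

## Appendix A – Proofs

### Preliminary results

The first lemma is the argument of Callaway, Li and Oka (2018, Theorem 1), written for a general $V_t$.

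**Lemma 1.** *Let $F_{0,t-1}$ be continuous. Assumptions 3 and 4 hold if and only if the law of $(Y_{t-1}(0),V_t)$ under $P_r$ equals the law of $(\gamma_{r,t-1}(Y_{t-1}),V_t)$ under $P_0$.*

*Proof.* Let $F_V$ be the distribution of $V_t$ under $P_0$. Draw $(A,W)$ from any copula of $(Y_{t-1},V_t)$ under $P_0$, so that this pair has the law of $(F_{0,t-1}^{-1}(A),F_V^{-1}(W))$. Continuity gives $F_{0,t-1}(F_{0,t-1}^{-1}(A))=A$. Hence $(\gamma_{r,t-1}(Y_{t-1}),V_t)$ under $P_0$ has the law of
$$\big(F_{r,t-1}^{-1}(A),F_V^{-1}(W)\big).$$
If the assumptions hold, choose the common copula. The displayed pair then has the law of $(Y_{t-1}(0),V_t)$ under $P_r$. Conversely, if it has that law, then $V_t$ has distribution $F_V$ under $P_r$, and the law of $(A,W)$ is a copula in both groups. ∎

**Lemma 2.** *Let $F_{0,t-1}$ be continuous, and let Assumptions 3 and 4 hold at $t$ on the scale $h$. Then*
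$$Y_t^*:=h^{-1}\big(h(Y_t)+g_{t-1}(U_{t-1})\big)$$
*is well defined $P_0$-almost surely. The law of $(\gamma_{r,t-1}(Y_{t-1}),Y_t^*)$ under $P_0$ is that of $(Y_{t-1}(0),Y_t(0))$ under $P_r$. Moreover,*
$$\inf g_{t-1}\le g_t(u)\le\sup g_{t-1}\qquad\text{for all }u\in(0,1). \tag{A.1}$$

*Proof.* Under $P_0$, we have $Y_{t-1}=F_{0,t-1}^{-1}(U_{t-1})$ almost surely. Therefore
$$h\big(\gamma_{r,t-1}(Y_{t-1})\big)-h(Y_{t-1})=g_{t-1}(U_{t-1}). \tag{A.2}$$
Apply the map $(y,v)\mapsto(y,h(y)+v)$ to both pairs in Lemma 1. The second coordinate becomes $h(Y_t(0))$ under $P_r$, and $h(Y_t)+g_{t-1}(U_{t-1})$ under $P_0$. The latter thus lies in $h(\mathcal Y)$ almost surely, which proves the first two claims.

Finally,
$$h(Y_t)+\inf g_{t-1}\le h(Y_t^*)\le h(Y_t)+\sup g_{t-1}.$$
Quantiles preserve almost sure inequalities and commute with $h$. Taking $u$-quantiles gives (A.1). ∎

### Identification on an unknown scale

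**Proof of Theorem 1.** Part (i) follows from Lemma 2 and (A.2).

For part (ii), write $g=g_{b-1}$. By Assumption 6(a), both quantile functions in period $b-1$ are continuous, so $g$ is continuous. Let $J$ be the closure of its range, which is an interval. Let $G(x)$ be the Lebesgue measure of $\{u:g(u)\le x\}$.

*Step 1. For $y\in I$ and $z\in\mathcal Y$,*
$$H_y(z)=G\big(h(z)-h(y)\big). \tag{A.3}$$
Use Lemma 2 at $t=b$, and apply the continuous function $F_{r,b-1}$ to the first coordinate. This shows that $(U_{b-1},h(Y_b))$ under $P_r$ has the law of $(U_{b-1},h(Y_b)+g(U_{b-1}))$ under $P_0$.

Let $\Lambda_u$ be the distribution function of $h(Y_b)$ given $U_{b-1}=u$ under $P_0$. For almost every $u$, and all $y,z\in\mathcal Y$,
$$K_0(y\mid u)=\Lambda_u(h(y)),\qquad K_r(z\mid u)=\Lambda_u\big(h(z)-g(u)\big).$$
The function $\Lambda_u$ is nondecreasing on $\mathbb R$ and strictly increasing on the open interval $h(I)$. For $y\in I$ and any real $x$, it follows that $\Lambda_u(h(y))\le\Lambda_u(x)$ if and only if $h(y)\le x$. The indicator in (1) therefore equals $\mathbf 1\{g(u)\le h(z)-h(y)\}$, which proves (A.3).

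*Step 2. If $y\in I$, $z\in\mathcal Y$ and $x:=h(z)-h(y)\in J$, then $H_y^{-1}(G(x))=z$.*

Take $z'\in\mathcal Y$ and set $x'=h(z')-h(y)$, so that $H_y(z')=G(x')$.

If $z'>z$, then $G(x')\ge G(x)$. Also $x'>\inf g$, so $\{g<x'\}$ is open and nonempty, and $G(x')>0$. Thus $z'$ belongs to the set defining the inverse.

If $z'<z$ and $G(x')>0$, then $\inf g\le x'<x\le\sup g$. By the intermediate value theorem, the open set $\{x'<g<x\}$ is nonempty. Hence $G(x')<G(x)$. Thus no $z'<z$ belongs to the set defining the inverse. Since $\mathcal Y$ is open, the infimum is $z$.

*Step 3. Conclusion.* By (A.1) and induction, $g_t$ takes values in $J$ for every $t\ge b-1$. Fix $t>b$. Under $P_0$, both $Y_{t-1}$ and $Y_t$ lie in $I$ almost surely. By (A.2) and (A.3),
$$H_{Y_{t-1}}\big(\gamma_{r,t-1}(Y_{t-1})\big)=G\big(g_{t-1}(U_{t-1})\big).$$
Since $h(Y_t^*)-h(Y_t)=g_{t-1}(U_{t-1})\in J$, Step 2 shows that applying $H_{Y_t}^{-1}$ to this quantity returns $Y_t^*$. By Lemma 2, $Y_t^*$ has distribution $F_{r,t}$. This proves (3).

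The right-hand side of (3) involves only observed distributions and $F_{r,t-1}$. Identification follows by induction from $F_{r,b}$. ∎

**Proof of Proposition 1.** Write $\gamma=\gamma_{r,1}$. If $F_{r,1}=F_{0,1}$, then $g_1=0$ on every scale, and Lemma 2 gives $F_{r,2}=F_{0,2}$.

Otherwise $P_0(\gamma(Y_1)\ne Y_1)>0$. Every increasing bijection $h$ of $\mathbb R$ is compatible with the data. To see this, consider the law under $P_0$ of
$$\Big(\gamma(Y_1),\ h^{-1}\big(h(Y_2)-h(Y_1)+h(\gamma(Y_1))\big)\Big).$$
Its first marginal is $F_{r,1}$. In cohort $r$, draw $Y_2(0)$ given $Y_1$ from its conditional distribution. No observed variable changes, and Assumptions 3 and 4 hold by Lemma 1.

Suppose $P_0(\gamma(Y_1)>Y_1)>0$; the other case is symmetric. By the support assumption, for large $N$ the event
$$Y_1<\gamma(Y_1)\le N,\qquad Y_2\le N<Y_2+\gamma(Y_1)-Y_1$$
has positive probability. Take $h(y)=y$ for $y\le N$, and $h(y)=N+(y-N)/\kappa$ for $y>N$. On this event, the counterfactual outcome is
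$$N+\kappa\big(Y_2+\gamma(Y_1)-Y_1-N\big),$$
which diverges as $\kappa\to\infty$. The compatible counterfactual laws do not form a tight family, so they cannot all coincide. ∎

### Identification with an unknown measure of change

**Proof of Theorem 2(i).** For a score $\delta$, the map $(y,v)\mapsto\delta_y^{-1}(v)$ is continuous. Indeed, the strict inequalities $\delta(y,z-\varepsilon)<v<\delta(y,z+\varepsilon)$ persist under small changes in $(y,v)$.

For an increasing bijection $\gamma$ of $\mathbb R$, define
$$\psi_y^{\delta,\gamma}=\delta_{\gamma(y)}^{-1}\circ\delta_y.$$
By Lemma 1, Assumptions 3 and 4 hold for cohort $k$ at $t$ with score $\delta$ if and only if, with $\gamma=\gamma_{k,t-1}$,
$$(Y_{t-1}(0),Y_t(0))\text{ under }P_k\ \overset{d}{=}\ \big(\gamma(Y_{t-1}),\psi_{Y_{t-1}}^{\delta,\gamma}(Y_t)\big)\text{ under }P_0. \tag{A.4}$$
Mixtures of continuous, strictly increasing distribution functions have the same two properties. Assumption 8, (A.4) and induction on $t$ therefore show that every $F_{k,t}$ has them. Hence every $\gamma_{k,t}$ is an increasing bijection.

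Given a second score $\tilde\delta$, put $\varphi_v(y)=\tilde\delta_y(\delta_y^{-1}(v))$, which is continuous in $y$. The identity $\delta_{\gamma(y)}^{-1}\circ\delta_y=\tilde\delta_{\gamma(y)}^{-1}\circ\tilde\delta_y$ is equivalent to $\tilde\delta_{\gamma(y)}\circ\delta_{\gamma(y)}^{-1}=\tilde\delta_y\circ\delta_y^{-1}$. Thus
$$\psi_y^{\delta,\gamma}=\psi_y^{\tilde\delta,\gamma}\ \text{ for all }y\quad\Longleftrightarrow\quad\varphi_v\circ\gamma=\varphi_v\ \text{ for all }v. \tag{A.5}$$

*Sufficiency.* Let $\delta$ be the true score of block $B$, and let $\tilde\delta$ be its score in another model generating the same data. For $\gamma=\gamma_{k,t-1}\in\mathcal O_B$, the left side of (A.4) is observed. For $F_{0,t-1}$-almost every $y$, the increasing bijections $\psi_y^{\delta,\gamma}$ and $\psi_y^{\tilde\delta,\gamma}$ therefore send the never-treated conditional law of $Y_t$ to the same law.

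That conditional law has a strictly increasing distribution function, so the two bijections coincide. Continuity and the full support of $F_{0,t-1}$ extend the equality to every $y$. By (A.5), each $\varphi_v$ lies in $\Phi_B$.

The two models agree on $F_{r,b_r}$. Suppose they agree on $F_{r,t-1}$, where $b_r<t\le t^*$. Condition (4) and (A.5), applied to $B(t)$, show that the right side of (A.4) is the same in both. They then agree on $F_{r,t}$, and sufficiency follows by induction.

*Necessity.* Let $t$ be the first period in which (4) fails, for some $\varphi\in\Phi_B$ with $B=B(t)$. Replace $\delta=\delta^B$ by the score
$$\tilde\delta(y,y')=\delta(y,y')+\kappa\varphi(y),$$
and keep the scores of the other blocks. Then $\varphi_v=v+\kappa\varphi$. By (A.5), every observed untreated transition still satisfies (A.4).

Keep all observed variables. For each cohort $k$ and $s=b_k+1,\dots,T$ in turn, draw $Y_s(0)$ given $Y_{s-1}(0)$ from the conditional law prescribed by (A.4), using the new scores and the current marginal of $Y_{s-1}(0)$. The resulting model satisfies all the assumptions and generates the same data.

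By the choice of $t$ and (A.5), $F_{r,t-1}$ is unchanged. With $\gamma=\gamma_{r,t-1}$, the new $F_{r,t}$ is the law under $P_0$ of
$$\delta_{\gamma(Y_{t-1})}^{-1}\Big(\delta(Y_{t-1},Y_t)+\kappa\big[\varphi(Y_{t-1})-\varphi(\gamma(Y_{t-1}))\big]\Big).$$
The bracket is nonzero for $Y_{t-1}$ in a nonempty open set, which has positive probability. On that event, the variable diverges in absolute value as $\kappa\to\infty$. These laws therefore cannot all coincide, and $F_{r,t}$ is not identified. ∎

**Proof of Theorem 2(ii).** Suppose $\mathcal O_B$ is a lattice family. The distance from $\lambda(y)$ to $\mathbb Z$ defines a member of $\Phi_B$. It is nonconstant because the range of $\lambda$ is a nondegenerate interval.

Conversely, let $\varphi\in\Phi_B$ be nonconstant. After an affine change of its values, there are $x<x'$ with $\varphi(x)=0$ and $\varphi(x')=1$. Call $[c,d]$ an *upcrossing* if $\varphi(c)=0$, $\varphi(d)=1$, and $0<\varphi<1$ on $(c,d)$. One exists: let $d$ be the first point after $x$ where $\varphi=1$, and let $c$ be the last zero before $d$.

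Distinct upcrossings are disjoint. By uniform continuity, only finitely many meet any compact interval. They can therefore be listed from left to right as $[c_j,d_j]$, with $j$ ranging over a set of consecutive integers.

Each $\gamma\in\mathcal O_B$ and its inverse preserve both $\varphi$ and the order of $\mathbb R$. So $\gamma$ permutes the upcrossings and preserves their order. It must act on their indices as a shift $j\mapsto j+n_\gamma$, where $n_\gamma=0$ if there is a first or a last upcrossing.

Define
$$\lambda(y)=j+\max_{c_j\le s\le y}\varphi(s)\qquad\text{for }y\in[c_j,d_j].$$
This function rises continuously from $j$ to $j+1$ on the $j$th upcrossing. Extend it continuously by constants on the complementary intervals. Then $\lambda$ is nondecreasing and nonconstant.

Since $\gamma$ maps $[c_j,y]$ onto $[c_{j+n_\gamma},\gamma(y)]$ and preserves $\varphi$, we have $\lambda\circ\gamma=\lambda+n_\gamma$ on every upcrossing. The identity extends to the complementary intervals, which $\gamma$ also permutes and on which $\lambda$ is constant. ∎

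**Proof of Corollary 1.** By Theorem 2(ii), it suffices to show that each $\varphi\in\Phi_B$ is constant.

In case (a), $\varphi$ is invariant under $\gamma=F_{k,t-1}^{-1}\circ F_{k',t-1}$, whose fixed points form a nonempty, at most countable set. Starting from any point, the iterates of either $\gamma$ or $\gamma^{-1}$ converge monotonically to a fixed point. So $\varphi$ takes at most countably many values, and continuity makes it constant.

In case (b), on the common scale, $\varphi$ is continuous and has a dense group of periods. It is therefore constant. ∎

### Estimation

**Proof of Proposition 2.** The estimator commutes with increasing transformations, so take $h$ to be the identity. Let $\varepsilon=(\log n/n)^{1/3}$. Then $n^{-1/2}\le\varepsilon\le1$, $1/M\le\varepsilon$ and $M\le\min(n,2/\varepsilon)$. Each bin contains at least $\lfloor n/M\rfloor\ge n\varepsilon/4$ units.

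Extend $g=g_{b-1}$ and $\xi$ to the boundary by continuity. By Assumption 6(b), $\xi(u,0)=\inf I$ and $\xi(u,1)=\sup I$. Both $I$ and $J$ have length at most $L$. By Lemma 2, all $F_{r,t}$ with $t\ge b$ are supported in $\bar I+J$, an interval of length at most $2L$. The same holds for $\hat F_{r,t}$, since each $\hat Y_{it}$ is an observed period-$b$ outcome of cohort $r$.

*Step 1. The maps within bins.* Let $U_i$ be the population rank of unit $i$ in period $b-1$. By Step 1 of the proof of Theorem 1, we may write
$$Y_{ib}=\xi(U_i,W_i)+d_{ir}\,g(U_i),$$
where the $W_i$ are i.i.d. uniform and independent of the $U_i$.

For an i.i.d. sample of size $N$, the EDF deviates from the true distribution function by more than $x$ in the supremum norm with probability at most $2e^{-2Nx^2}$ (Massart, 1990). Let $\mathcal E$ be the event that the EDFs of the $U_i$ in both groups, and of the $W_i$ in all $2M$ bins, are within $2\varepsilon$ of the uniform distribution function. Bins depend only on the $U_i$, so
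$$P(\mathcal E^c)\le(2M+2)\,2n^{-2}\le8/n.$$

Put $u_m=m/M$ and $c_m=g(u_m)$. On $\mathcal E$, units in bin $m$ have $|U_i-u_m|\le3\varepsilon$, and the empirical quantile function of their $W_i$ is within $2\varepsilon$ of the identity. Hence, for all $w\in[0,1]$,
$$|\hat K_{0,m}^{-1}(w)-\xi(u_m,w)|\le5L\varepsilon,\qquad|\hat K_{r,m}^{-1}(w)-\xi(u_m,w)-c_m|\le8L\varepsilon.$$

Take $y\in I$ and $w=\hat K_{0,m}(y)$. If $w>0$, then $\hat K_{0,m}^{-1}(w)\le y$. If $w<1$, then $\hat K_{0,m}^{-1}(w')>y$ for all $w'>w$. In the remaining cases, use $\xi(u_m,0)\le y\le\xi(u_m,1)$. Together these give $|\xi(u_m,w)-y|\le5L\varepsilon$, and so
$$|\hat\psi_m(y)-y-c_m|\le13L\varepsilon\qquad\text{for all }m\text{ and all }y\in I. \tag{A.6}$$

*Step 2. Matching.* Let $\pi$ be the projection onto $J$. I claim that on $\mathcal E$, for $y,y'\in I$ and any $z$,
$$\big|\hat H_{y'}^{-1}(\hat H_y(z))-y'-\pi(z-y)\big|\le27L\varepsilon. \tag{A.7}$$
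Sort the $c_m$ as $c_{(1)}\le\dots\le c_{(M)}$. They lie in $J$. Since $g$ is Lipschitz, consecutive values differ by at most $L\varepsilon$, and the extreme values are within $L\varepsilon$ of the ends of $J$. Inequality (A.6) also holds for the sorted values.

Let $j_0=M\hat H_y(z)$ and $j=\max(j_0,1)$. Then $\hat H_{y'}^{-1}(\hat H_y(z))$ is within $13L\varepsilon$ of $y'+c_{(j)}$. Furthermore:

- If $j_0\ge1$, then $c_{(j)}\le z-y+13L\varepsilon$. Otherwise $c_{(j)}\le\min J+L\varepsilon$.
- If $j<M$, then $c_{(j+1)}\ge z-y-13L\varepsilon$, so $c_{(j)}\ge z-y-14L\varepsilon$. Otherwise $c_{(j)}\ge\max J-L\varepsilon$.

As $c_{(j)}\in J$, these bounds give $|c_{(j)}-\pi(z-y)|\le14L\varepsilon$. This proves (A.7).

*Step 3. Accumulation over periods.* Let
$$D(F,F')=\int_0^1|F^{-1}-F'^{-1}|=\int_{\mathbb R}|F-F'|,\qquad E_t=\mathbb E\,D(\hat F_{r,t},F_{r,t}).$$
An EDF based on $N$ observations has pointwise variance at most $1/(4N)$. On an interval of length $2L$, its expected $D$-error is therefore at most $L/\sqrt N$. In particular, $E_b\le L\varepsilon$.

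For never-treated units, put
$$Z_i=\gamma_{r,t-1}(Y_{i,t-1}),\qquad\hat Z_i=\hat F_{r,t-1}^{-1}\big(\hat F_{0,t-1}(Y_{i,t-1})\big).$$
The $Z_i$ are i.i.d. from $F_{r,t-1}$, and the $Y_{it}^*=Y_{it}+Z_i-Y_{i,t-1}$ are i.i.d. from $F_{r,t}$. Since $Z_i-Y_{i,t-1}\in J$ and $\pi$ is 1-Lipschitz, (A.7) gives
$$|\hat Y_{it}-Y_{it}^*|\le27L\varepsilon+|\hat Z_i-Z_i|+2L\,\mathbf 1_{\mathcal E^c}.$$
The average of the left side bounds the $D$-distance between $\hat F_{r,t}$ and the EDF of the $Y^*_{it}$.

Both $Z_i$ and $\hat Z_i$ are nondecreasing in $Y_{i,t-1}$. The average of $|\hat Z_i-Z_i|$ thus equals the $D$-distance between their EDFs. By Assumption 5 there are almost surely no ties, so the $\hat Z_i$ are the quantiles of $\hat F_{r,t-1}$ at $1/n_0,\dots,1$. Their EDF is within $2L/n_0$ of $\hat F_{r,t-1}$.

The triangle inequality, with the sampling errors of the $Z_i$ and the $Y^*_{it}$, now yields
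$$E_t\le E_{t-1}+27L\varepsilon+\frac{16L}{n}+\frac{2L}{n}+\frac{2L}{\sqrt n}\le E_{t-1}+47L\varepsilon.$$
Summing over periods gives $E_t\le48L(t-b)\varepsilon$. ∎
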